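\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, geometry, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Neural Network Operators as Random Rounding: \\
A Short Proof of the Voronovskaya-Damasclin Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work gives a short proof of the asymptotic expansion stated by Santos and Sales for Kantorovich operators with a symmetrized and perturbed hyperbolic tangent activation. We write the operator as \(\E f(x+T_n/n)\), where \(T_n\) is obtained by rounding and \(|T_n|\) is bounded by one random variable for all \(n\) and \(x\). Taylor's formula and dominated convergence then give the remainder \(o(n^{-N})\), which implies the announced rate \(o(n^{-\beta(N-\varepsilon)})\). No series is estimated, no cases are distinguished, and the hypothesis on Caputo derivatives is not needed. The printed theorem also contains a Caputo integral term, and with that term it is false. We show that the printed formula holds exactly when the integral is zero, and we give a counterexample for every order \(\alpha>0\).
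\end{abstract}

\tableofcontents

\section{Introduction}

Asymptotic expansions for positive linear operators go back to Voronovskaya's formula for Bernstein polynomials \cite{Voronovskaya1932}. Anastassiou obtained such expansions for neural network operators, including fractional versions \cite{Anastassiou2012}. He also studied operators built from the perturbed hyperbolic tangent
\begin{equation}\label{eq:g}
	g_{q,\lambda}(x) := \frac{e^{\lambda x}-qe^{-\lambda x}}{e^{\lambda x}+qe^{-\lambda x}}, \qquad \lambda,q>0,
\end{equation}
and from its symmetrization \cite{Anastassiou2023,Anastassiou2024}.

The main theorem of Santos and Sales \cite[Theorem 7.1]{SantosSales2025}, called the Voronovskaya-Damasclin theorem and stated earlier in \cite[Theorem 6]{Santos2025}, concerns the Kantorovich operators \(C_n\) generated by \eqref{eq:g}. For \(f\in C^N(\R)\) with \(f^{(N)}\) bounded, \(0<\beta<1\) and \(\varepsilon>0\), the expansion at issue is
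\begin{equation}\label{eq:target}
	C_n(f,x)-f(x)=\sum_{j=1}^{N}\frac{f^{(j)}(x)}{j!}\,C_n\big((\cdot-x)^j\big)(x)+o\big(n^{-\beta(N-\varepsilon)}\big).
\end{equation}
This is the form that their proof addresses and that their Section 8 reports. The statement of Theorem 7.1 also assumes bounded Caputo derivatives of order \(\alpha\), where \(N=\lceil\alpha\rceil\), and adds a Caputo integral to the right side. That integral has to be deleted: Section \ref{sec:VD} shows that, with it, the two assertions of the theorem contradict each other.

The argument in \cite{SantosSales2025} applies a fractional Taylor formula and splits the series at \(|k/n-x|=n^{-\beta}\). It reaches the bound \(\mathcal{O}(n^{-\beta(\alpha-\varepsilon)})\), which does not imply \eqref{eq:target}, because \(\alpha\le N\). The simplest complete route that we know in the literature is the method of discrete moments. It was used for Kantorovich sampling series by Bardaro and Mantellini \cite{Bardaro2010,Bardaro2012}, and for neural network operators by Costarelli, Vinti and Cantarini \cite{Costarelli2020,Cantarini2021}. A concise recent version for \(N=1\) is \cite[Theorem 3.7]{Acar2026}. This method can also yield \(o(n^{-N})\), so we do not claim that rate as a new phenomenon.

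Applied to the kernel \(\Phi\) of \(C_n\), the moment method needs three steps besides Taylor's formula:
\begin{itemize}
	\item \textbf{Normalization:} The identity \(\sum_k\Phi(y-k)=1\) is proved by telescoping.
	\item \textbf{Discrete Moments:} A pointwise decay bound for \(\Phi\) is proved and then summed, to bound \(\sum_k|y-k|^N\Phi(y-k)\) uniformly in \(y\). This gives the remainder \(\mathcal{O}(n^{-N})\), enough for \eqref{eq:target}.
	\item \textbf{Localization:} To reach \(o(n^{-N})\), near and far nodes are treated separately. Alternatively, as in \cite{Acar2026}, one assumes uniform continuity of the top derivative and uses one more moment.
\end{itemize}

We replace all three by one computation. Let \(Z\) have the rescaled activation as its distribution function, and let \(U\) be an independent uniform variable on \([0,2)\). Then \(\lfloor nx-Z\rfloor+U\) has density \(\Phi(nx-k)\) on \([k,k+1)\). As a result:
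\begin{itemize}
	\item The weights are probabilities, so they need no normalization argument.
	\item The variable \(\lfloor nx-Z\rfloor+U\) lies within \(|Z|+2\) of \(nx\), so there is no series to estimate.
	\item This bound does not depend on \(n\), so dominated convergence applies directly.
\end{itemize}

The ingredients have a history. Writing a positive operator as an expectation is the idea of Bernstein \cite{Bernstein1912}; see also Feller \cite[Chapter VII]{Feller1971}. Adell and de la Cal \cite{Adell1993} realize whole families of operators on one probability space. Reading differences of a logistic function as cell probabilities of a latent variable is standard in ordinal regression \cite{McCullagh1980}. Acu and Ra\c{s}a \cite{Acu2026} recently attached Markov chains to neural network operators in order to study their iterates. What we add is the rounding representation of \(C_n\) with its common bound, which we have not seen used for these expansions.

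\section{Mathematical Foundations of the Rounding Representation}

Throughout, functions are real-valued, \(n,N\ge1\) are integers, and \(x\in\R\).

\begin{definition}[Density and Operators]
Put \(M_{q,\lambda}(y):=\frac14[g_{q,\lambda}(y+1)-g_{q,\lambda}(y-1)]\) and \(\Phi:=\frac12(M_{q,\lambda}+M_{1/q,\lambda})\). The \textbf{basic} and \textbf{Kantorovich} operators are
\begin{align}
	B_n(f,x)&:=\sum_{k\in\mathbb{Z}} f\Big(\frac kn\Big)\,\Phi(nx-k),\\
	C_n(f,x)&:=\sum_{k\in\mathbb{Z}}\bigg(n\int_0^{1/n}f\Big(t+\frac kn\Big)\,dt\bigg)\Phi(nx-k).
\end{align}
\end{definition}

Since \(\frac12(1+g_{q,\lambda}(z))=1/(1+qe^{-2\lambda z})\), the definition of \(\Phi\) reads
\begin{equation}\label{eq:sigma}
	\Phi(y)=\frac{\sigma(y+1)-\sigma(y-1)}{2},\qquad
	\sigma(z):=\frac12\bigg(\frac1{1+qe^{-2\lambda z}}+\frac1{1+q^{-1}e^{-2\lambda z}}\bigg).
\end{equation}
The function \(\sigma\) increases continuously from \(0\) to \(1\) and approaches both limits exponentially fast. It is therefore the distribution function of a random variable \(Z\) with finite moments of all orders. Let \(U\) be uniform on \([0,2)\) and independent of \(Z\), and put
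\begin{equation}
	W:=|Z|+2.
\end{equation}

\begin{lemma}[Rounding Representation]\label{lem:round}
Let \(A_n\) be \(B_n\) or \(C_n\). For each \(n\) and \(x\) there is a random variable \(T_n\) such that, for every continuous \(f\) of polynomial growth,
\begin{equation}\label{eq:rep}
	A_n(f,x)=\E f\Big(x+\frac{T_n}{n}\Big) \qquad\text{and}\qquad |T_n|\le W.
\end{equation}
\end{lemma}

\begin{proof}
Let \(Y:=\lfloor nx-Z\rfloor+U\). A point of \([k,k+1)\) can be reached only when \(\lfloor nx-Z\rfloor\) is \(k-1\) or \(k\), and then with conditional density \(\frac12\). Hence the density of \(Y\) on \([k,k+1)\) is
\begin{equation}
	\tfrac12\,\PP(k-1\le nx-Z<k+1)=\tfrac12\big[\sigma(nx-k+1)-\sigma(nx-k-1)\big]=\Phi(nx-k).
\end{equation}
Thus \(C_n(f,x)=\E f(Y/n)\) and \(B_n(f,x)=\E f(\lfloor Y\rfloor/n)\). Take \(T_n:=Y-nx\) or \(T_n:=\lfloor Y\rfloor-nx\), respectively. Both \(Y\) and \(\lfloor Y\rfloor\) lie within \(2\) of \(nx-Z\), so \(|T_n|\le W\). As \(W\) has all moments, the expectations, and with them the series, converge absolutely.
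\end{proof}

\section{Main Results}

\subsection{Basic and Kantorovich Operators}

\begin{theorem}[Expansion of Order \(N\)]\label{thm:main}
Let \(f\in C^N(\R)\) with \(f^{(N)}\) bounded, let \(x\in\R\), and let \(A_n\) be \(B_n\) or \(C_n\). Then, as \(n\to\infty\),
\begin{equation}\label{eq:R}
	R_n:=A_n(f,x)-f(x)-\sum_{j=1}^{N}\frac{f^{(j)}(x)}{j!}\,A_n\big((\cdot-x)^j\big)(x)=o(n^{-N}).
\end{equation}
\end{theorem}

\begin{proof}
Let \(\omega(\delta):=\sup_{|t-x|\le\delta}|f^{(N)}(t)-f^{(N)}(x)|\). This function is nondecreasing, is at most \(2\|f^{(N)}\|_\infty\), and tends to \(0\) with \(\delta\). Taylor's formula with Lagrange remainder gives, for all real \(h\),
\begin{equation}
	\bigg|f(x+h)-\sum_{j=0}^{N}\frac{f^{(j)}(x)}{j!}h^j\bigg|\le\frac{|h|^N}{N!}\,\omega(|h|).
\end{equation}
In particular, \(f\) has polynomial growth. Put \(h=T_n/n\) and take expectations. By Lemma \ref{lem:round},
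\begin{equation}\label{eq:key}
	n^N|R_n|\le\frac1{N!}\,\E\big[W^N\omega(W/n)\big].
\end{equation}
The variable in brackets tends to \(0\) pointwise and is at most \(2\|f^{(N)}\|_\infty W^N\), which is integrable. By dominated convergence, the right side tends to \(0\).
\end{proof}

This completes the proof of \eqref{eq:target}. The next subsection records by-products that are not needed for it.

\subsection{Explicit Constants and Sharpness}

\begin{theorem}[Constants, Rate and Activation]\label{thm:extra}
In the setting of Theorem \ref{thm:main}:
\begin{enumerate}
	\item For all \(n\) and \(x\),
	\begin{equation}\label{eq:explicit}
		|R_n|\le\frac{2\|f^{(N)}\|_\infty}{N!\,n^N}\bigg(2+\frac{N+1+|\log q|}{2\lambda}\bigg)^{N}.
	\end{equation}
	\item For \(C_n\), the exponent \(N\) in \(o(n^{-N})\) cannot be replaced by a larger one valid for all such \(f\).
	\item The expansion \eqref{eq:R} remains true when \(\sigma\) in \eqref{eq:sigma} is replaced by any distribution function with \(\int|z|^N\,d\sigma(z)<\infty\). If this integral is infinite, then \(A_n(|\cdot-x|^N)(x)=\infty\).
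\end{enumerate}
\end{theorem}

\begin{proof}
(1) By \eqref{eq:sigma} we may take \(Z=(\Lambda+S\log q)/(2\lambda)\), where \(\PP(\Lambda\le s)=1/(1+e^{-s})\) and \(S=\pm1\) is an independent fair sign. From \(\PP(|\Lambda|>s)\le2e^{-s}\) and the arithmetic-geometric mean inequality,
\begin{equation}
	\E|\Lambda|^N\le2\,N!\le2\Big(\frac{N+1}{2}\Big)^N\le(N+1)^N.
\end{equation}
Minkowski's inequality gives \((\E W^N)^{1/N}\le2+(N+1+|\log q|)/(2\lambda)\). Insert this and \(\omega\le2\|f^{(N)}\|_\infty\) in \eqref{eq:key}.

(2) Let \(0<\eta<1\) and \(f(t):=|t|^{N+\eta}\chi(t)\), where \(\chi\ge0\) is smooth, has compact support, and equals \(1\) on \([-1,1]\). Then \(f\in C^N(\R)\), \(f^{(N)}\) is bounded, and \(f^{(j)}(0)=0\) for \(0\le j\le N\). At \(x=0\), keeping only the term \(k=0\) gives
\begin{equation}
	R_n=C_n(f,0)\ge\frac{\Phi(0)}{N+\eta+1}\,n^{-N-\eta}.
\end{equation}
Here \(\Phi(0)>0\), and \(\eta\) may be arbitrarily small.

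(3) The density computation in Lemma \ref{lem:round} holds for every distribution function. The proof of Theorem \ref{thm:main} applies \eqref{eq:rep} only to functions that are \(\mathcal{O}(1+|t|^N)\), so it needs only \(\E W^N<\infty\). For the last claim, the identity \(A_n(|\cdot-x|^N)(x)=n^{-N}\E|T_n|^N\) holds in \([0,\infty]\), and \(|T_n|\ge|Z|-2\).
\end{proof}

\section{Voronovskaya-Damasclin Theorem}\label{sec:VD}

Let \(\alpha>0\) and \(N=\lceil\alpha\rceil\). For continuous \(u\), \(a>0\) and \(t\ge x\), put
\begin{equation}
	I^au(t):=\frac1{\Gamma(a)}\int_x^t(t-s)^{a-1}u(s)\,ds,\qquad I^0u:=u.
\end{equation}
The left Caputo derivative is \(D_{*x}^\alpha f:=I^{N-\alpha}f^{(N)}\) on \([x,\infty)\). The right Caputo derivative \(D_{x-}^\alpha f\) is its mirror image, and depends only on the values of \(f\) on \((-\infty,x]\). With \(R_n\) as in \eqref{eq:R} for \(A_n=C_n\), the formula printed in \cite[Theorem 7.1]{SantosSales2025} is
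\begin{equation}\label{eq:printed}
	R_n=J\,n^{-\beta(N-\varepsilon)}+o\big(n^{-\beta(N-\varepsilon)}\big),
\end{equation}
where
\begin{equation}
	J:=\frac1{\Gamma(\alpha)}\int_x^\infty\big(D_{*x}^\alpha f(t)-D_{*x}^\alpha f(x)\big)(t-x)^{\alpha-1}\,dt
\end{equation}
does not depend on \(n\).

\begin{theorem}[Voronovskaya-Damasclin Theorem, Corrected]\label{thm:VD}
Let \(\alpha>0\), \(N=\lceil\alpha\rceil\), \(0<\beta<1\), \(\varepsilon>0\) and \(x\in\R\). Let \(f\in C^N(\R)\) with \(f^{(N)}\) bounded. Then:
\begin{enumerate}
	\item The expansion \eqref{eq:target} holds.
	\item If \(f'(x)=\dots=f^{(N)}(x)=0\), then \(n^{\beta(N-\varepsilon)}[C_n(f,x)-f(x)]\to0\).
	\item The printed formula \eqref{eq:printed} holds if and only if the integral \(J\) converges and equals \(0\). Whenever \(J\) converges, \eqref{eq:printed} holds with \(\mathcal{O}\) in place of \(o\).
\end{enumerate}
\end{theorem}

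\begin{proof}
Since \(\beta(N-\varepsilon)<N\), Theorem \ref{thm:main} gives \(n^{\beta(N-\varepsilon)}R_n\to0\). This is (1). Under the assumption of (2) we have \(R_n=C_n(f,x)-f(x)\), which gives (2). Formula \eqref{eq:printed} has a meaning only when \(J\) converges, and it then says that \(n^{\beta(N-\varepsilon)}R_n-J\to0\). That sequence tends to \(-J\), which proves both claims in (3).
\end{proof}

\begin{theorem}[The Integral Term Must Be Deleted]\label{thm:counter}
For every \(\alpha>0\) there is \(f\in C^\infty(\R)\), vanishing on \((-\infty,1]\), such that \(f^{(N)}\), \(D_{*0}^\alpha f\) and \(D_{0-}^\alpha f\) are bounded and \(0<J<\infty\) at \(x=0\). This \(f\) satisfies all the hypotheses of \cite[Theorem 7.1]{SantosSales2025}, but not \eqref{eq:printed}.
\end{theorem}

\begin{proof}
Choose a smooth \(\varphi\ge0\), not identically zero, with compact support in \((1,2)\), and put
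\begin{equation}
	f(t):=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}\varphi(t-s)\,ds.
\end{equation}
Then \(f\) is smooth and vanishes on \((-\infty,1]\), so \(D_{0-}^\alpha f=0\). For \(t\ge3\) we have \(f(t)=\Gamma(\alpha)^{-1}\int_1^2(t-s)^{\alpha-1}\varphi(s)\,ds\). Hence \(f^{(N)}(t)=\mathcal{O}(t^{\alpha-1-N})\) as \(t\to\infty\), and \(f^{(N)}\) is bounded.

Differentiating the definition of \(f\) gives \(f^{(N)}=I^\alpha\varphi^{(N)}\) on \([0,\infty)\). On continuous functions \(I^aI^b=I^{a+b}\), by Fubini's theorem and the beta integral. Therefore
\begin{equation}
	D_{*0}^\alpha f=I^{N}\varphi^{(N)}=\varphi,\qquad
	J=\frac1{\Gamma(\alpha)}\int_1^2\varphi(t)\,t^{\alpha-1}\,dt\in(0,\infty).
\end{equation}
By Theorem \ref{thm:VD}(3), formula \eqref{eq:printed} fails.
\end{proof}

The failure can also be seen without Theorem \ref{thm:main}. This \(f\) and all its derivatives vanish at \(0\). The first assertion of the printed theorem then says that \(n^{\beta(N-\varepsilon)}C_n(f,0)\) tends to \(J>0\), and the second says that it tends to \(0\).

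\section{Results}

For \(f\in C^N(\R)\) with \(f^{(N)}\) bounded, the theorems above compare with those of \cite{SantosSales2025} as follows:
\begin{itemize}
	\item \textbf{Basic Operators:} Theorem \ref{thm:main} for \(B_n\) contains their Theorem 3.1.
	\item \textbf{Kantorovich Operators:} Theorem \ref{thm:main} for \(C_n\) contains their Theorem 3.2. Together with \(|C_n((\cdot-x)^N)(x)|\le n^{-N}\E W^N\), it also gives both conclusions of their Theorem 6.1.
	\item \textbf{Voronovskaya-Damasclin Theorem:} Once the integral term is deleted, both assertions of their Theorem 7.1 hold for all \(q,\lambda,\alpha>0\), without the Caputo hypothesis. They hold even at the excluded endpoint \(\beta=1\), \(\varepsilon=0\).
\end{itemize}
The remaining statements of \cite{SantosSales2025}, including those on deep networks and on stability, are neither used nor addressed here.

\section{Conclusions}

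The proof of the expansion consists of two steps:
\begin{enumerate}
	\item \textbf{Representation:} The operator is the mean of \(f(x+T_n/n)\), with \(|T_n|\le|Z|+2\).
	\item \textbf{Expansion:} Taylor's formula is averaged, and dominated convergence gives \(o(n^{-N})\).
\end{enumerate}
The activation enters only as a distribution function with a finite \(N\)-th moment. Its symmetry and smoothness play no part, and the parameters \(\alpha\), \(\beta\) and \(\varepsilon\) are not needed.

\section{List of Symbols}

\begin{center}
\begin{tabular}{|c|l|}
	\hline
	\textbf{Symbol} & \textbf{Description} \\
	\hline
	\(g_{q,\lambda}\), \(\Phi\) & Activation \eqref{eq:g} and the kernel built from it \\
	\(\sigma\) & Distribution function in \eqref{eq:sigma} \\
	\(B_n\), \(C_n\), \(A_n\) & Basic operator, Kantorovich operator, either of the two \\
	\(Z\), \(U\) & Independent variables, with law \(\sigma\) and uniform on \([0,2)\) \\
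	\(T_n\), \(W\) & Rescaled displacement from \(x\), and its bound \(|Z|+2\) \\
	\(\omega\) & Modulus of continuity of \(f^{(N)}\) at the point \(x\) \\
	\(R_n\) & Remainder in \eqref{eq:R} \\
	\(I^a\), \(D_{*x}^\alpha\), \(D_{x-}^\alpha\) & Fractional integral, left and right Caputo derivatives \\
	\(J\) & Coefficient of the extra term in \eqref{eq:printed} \\
	\hline
\end{tabular}
\end{center}

\end{document}
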